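# Causal Estimation for Text Data when Only an Unknown Representation Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we want the causal effect of an attribute of a document: does an apologetic support reply keep more customers than a curt one? The text determines the attribute, so overlap fails. Gui and Veitch (2023) assume instead that overlap holds for the confounding part of the text. But that part is unknown, and two representations can both overlap, fit the data equally well, and imply different effects. This paper determines what the assumption delivers when the representation is produced by an unknown invertible encoder of a text embedding. The effect is identified if the encoder is real analytic and the mean outcome is continuous in the representation. Infinite differentiability of the encoder is not enough. We then find the minimax rate, up to a logarithm, for every compact analytic architecture that contains the linear encoders. Let the density of the embedding vary by a factor of at most $K$, let the propensity score of the true $r$-dimensional representation be at most $\kappa$, and let the outcome have smoothness $\beta>r/2$. The rate is $n^{-1/2}$ if $\kappa<1/(1+K)$. It is the regression discontinuity rate $n^{-\beta/(2\beta+1)}$ if $\kappa>1/(1+K)$. The threshold and the exponents do not depend on the architecture. One procedure attains both rates and gives finite-sample confidence intervals.

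## 1 Introduction

We study the effect of a property of a document on what its reader does next. For example, a company may ask whether apologizing in a support reply makes the customer less likely to leave. Its records are observational. Apologies are more common when the problem is serious, so we have to adjust for the content of the reply. We cannot adjust for all of it, because the full text reveals whether it contains an apology.

Gui and Veitch (2023) argue that this overlap violation is only apparent. The confounding is carried by some part $W$ of the text $X$, and it is plausible that both treatments occur at every value of $W$. They express the effect through the mean outcome $Q(X)$ that a document would have under control. They then give an estimator, assuming that $Q$ is learned at rate $o(n^{-1/4})$ on all documents.

This leaves a basic question open. The effect depends on the values of $Q$ on treated documents. The data show $Q$ only on control documents, and these form a disjoint set. If $W$ were known, overlap would carry $Q$ from one set to the other. But $W$ must be learned too. Is it enough to know that *some unknown* representation both explains the outcome and overlaps? If so, how accurately can the effect be estimated?

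We answer both questions. The main idea is to compare two candidate representations by editing a document repeatedly, holding first one representation fixed and then the other. If both candidates explain the control outcomes, a chain of edits that stays among the controls cannot change the predicted outcome. For analytic encoders, this forces the two candidates to agree everywhere. A quantitative version of the argument gives the rates. Our contributions are:

1. We prove that the effect is identified among all analytic encoders, with overlap assumed only for the true representation. The treatment can be an arbitrary measurable function of the text, and the outcome need only be continuous in the representation.
2. We prove inequalities that bound the error of an outcome model on all documents by its error on the controls. Their exponents are the same for every analytic architecture.
3. We construct an estimator and a confidence interval, and prove lower bounds that match up to a logarithm. There is a sharp threshold in the overlap constant. Above it, uniform root-$n$ estimation is impossible at every finite smoothness, even if the representation is one of two known linear maps.

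**Related work.** The causal setup comes from Pryzant et al. (2021) and Gui and Veitch (2023). Imai and Nakamura (2024) learn an adjustment representation from the internal state of a language model, under a separability condition and assumed accuracy of the fitted models. Neubrander et al. (2026) restore overlap when the analyst knows a transformation that removes the treatment. We assume neither a known transformation nor a convergence rate.

Overlap for an outcome-sufficient summary goes back to Hansen (2008); see also D'Amour et al. (2021). Luo and Zhu (2017) match on estimated linear summaries under a weakened support condition, and Clivio et al. (2026) choose representations to improve weak overlap. When the representation is known, root-$n$ estimation is possible for $\beta>r/2$ (Hirshberg and Wager, 2021). Cai et al. (2025) show that identification without overlap amounts to an extrapolation property of the model, and verify it for polynomial outcome models. Dong and Ma (2023) prove extrapolation bounds for additive models in known coordinates. Our outcome models are nonparametric functions of unknown nonlinear coordinates. To our knowledge, the identification theorem, the rates and the threshold are new.

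Several tools are borrowed. We use minimax linear weights (Donoho, 1994; Armstrong and Kolesár, 2021), and combine estimators for pairs of models following Cai and Low (2004) and Juditsky and Nemirovski (2018). Proving that an averaging operator is smoothing by iterating it is a method of Christ et al. (1999). Stein and Street (2012) use finite generation to get uniform estimates for analytic averages, and Agazzi et al. (2022) prove strong Feller properties for compositions of analytic flows. We prove the version needed here, which is uniform as two encoders approach each other.

## 2 Notation and Problem Setup

We observe $n$ independent copies of $(X,A,Y)$. The document $X$ is represented by a normalized embedding in the unit sphere $\mathbb S\subset\mathbb R^d$, and $\sigma$ is the uniform probability measure on $\mathbb S$. The treatment $A\in\{0,1\}$ may be a deterministic function of $X$. All outcomes lie in $[-1,1]$. We write $\mathbb P_n$ for the sample average, $\|v\|_n^2=\mathbb P_nv^2$, and $\|\cdot\|_q$ for the norm of $L^q(\sigma)$.

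Fix $1\le r\le d-2$. An *encoder* is a real-analytic diffeomorphism $\Phi:\mathbb S\to\mathbb S$. Its *representation* $\phi$ consists of the first $r$ coordinates of $\Phi$. The level sets of $\phi$ are its *fibres*.

An *architecture* is a family of encoders $\{\Phi_\theta:\theta\in\Theta\}$. We require that $\Theta$ is a finite union of compact boxes in a Euclidean space, and that $(\theta,x)\mapsto\Phi_\theta(x)$ is analytic for $\theta$ in a neighbourhood of $\Theta$. The rotations form an architecture, whose representations are linear. For a nonlinear example, take the time-one flow of $\dot x=(I-xx^\top)N_\theta(x)$, followed by a rotation. Here $N_\theta$ can be any fixed network with bounded weights and analytic activations, such as tanh, GELU or softmax.

Let $\mathcal C^\beta(L)$ be the closed ball of radius $L$ in the Hölder space of order $\beta>0$ on $\mathbb R^r$. Its norm includes the supremum norm, and integer $\beta$ means Lipschitz derivatives of order $\beta-1$. Put
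$$
\mathcal F_\theta=\{f\circ\phi_\theta:f\in\mathcal C^\beta(L)\}.
$$
Finally, $\Pi_\theta$ denotes conditional expectation given $\phi_\theta$ under $\sigma$.

## 3 Identification and Causal Estimand

**Causal model.** Let $W$ be the confounding part of the text, written $(X_{A\wedge Z},X_Z)$ by Gui and Veitch. Let $Y(a)$ be the outcome when the attribute is set to $a$ and $W$ is held fixed, so that $Y=Y(A)$. We assume:

1. *(Representation)* $W=\phi(X)$ for an unknown encoder, and $\mathbb E[Y(0)\mid X,A]=f(W)$ for an unknown link $f$.
2. *(Overlap)* $\mathrm P(A=1\mid W)\le\kappa<1$, and $\mathrm P(A=1)\ge\pi>0$.
3. *(Embedding)* $X$ has a density $p$ with respect to $\sigma$, and $\sup p\le K\inf p$.

Overlap is required only for the true representation. Other representations in the architecture may predict treatment perfectly. Nothing beyond boundedness is assumed about $Y(1)$.

**Controlled direct effect.** With $Q=f\circ\phi$, the estimand is
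$$
\tau=\mathbb E[Y(1)-Y(0)\mid A=1]=\mathbb E[Y-Q(X)\mid A=1].
$$

**Identification.** We first restate overlap geometrically. Let $h(x)=\mathrm P(A=0\mid X=x)$, and let $\theta$ index the true encoder. Assumption 2 gives $(1-\kappa)\Pi_\theta(p(1-h))\le\kappa\,\Pi_\theta(ph)$. By Assumption 3, $(1-\kappa)\Pi_\theta(1-h)\le K\kappa\,\Pi_\theta h$. Hence
$$
\Pi_\theta h\ge\gamma:=\frac{1-\kappa}{1-\kappa+K\kappa}. \tag{3.1}
$$
So the controls fill at least a fraction $\gamma$ of almost every fibre. We have $\gamma>1/2$ exactly when
$$
\kappa<\kappa^*:=\frac1{1+K}.
$$

Informally, the argument runs as follows. Suppose $F=f\circ\phi$ and $F'=f'\circ\phi'$ agree on the controls. Start at $x$ and resample the document a fixed number of times, alternating between $\phi$-fibres and $\phi'$-fibres. With probability bounded below, every new document is a control, and then $F$ never changes. So $F(x)$ is a large atom of the law of $F$ at the endpoint. Analyticity makes this law continuous in total variation as $x$ moves along a $\phi'$-fibre. A law has few large atoms, so $F$ takes finitely many values on that fibre. If $F$ is continuous, it is constant there. Then $F$ is a function of $\phi'$, and overlap for $\phi'$ gives $F=F'$.

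**Theorem 1.** *Consider two causal models that satisfy Assumptions 1–3, with any two encoders, and that give the same law of $(X,A,Y)$. Assume either that one of the links is continuous, or that $\kappa<\kappa^*$. Then the two models have the same $Q$ almost everywhere, and hence the same $\tau$.*

For estimation we need to know what happens when two models agree only approximately.

**Theorem 2.** *Fix an architecture and $\gamma\in(0,1]$. Let $\theta,\theta'\in\Theta$, and let $h:\mathbb S\to[0,1]$ be measurable with $\Pi_\theta h\ge\gamma$ and $\Pi_{\theta'}h\ge\gamma$.*

*(a) For all $F\in\mathcal F_\theta$ and $F'\in\mathcal F_{\theta'}$,*
$$
\int|F-F'|^{2+1/\beta}\,d\sigma\le C\int h\,|F-F'|^2\,d\sigma .
$$

*(b) If $\gamma>1/2$, then for all bounded measurable functions $F$ of $\phi_\theta$ and $F'$ of $\phi_{\theta'}$,*
$$
\int|F-F'|\,d\sigma\le C\int h\,|F-F'|\,d\sigma .
$$

*The constants depend only on the architecture, on $\gamma$, and in (a) on $\beta$ and $L$.*

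Both theorems are proved in Appendix B. The control region needs no regularity, and the two representations need not be transversal or separated.

## 4 Method

We now assume that the encoder belongs to a given architecture and that $f\in\mathcal C^\beta(L)$ with $\beta>r/2$. This is the range in which the usual regression rate $n^{-\beta/(2\beta+r)}$ is $o(n^{-1/4})$. The bounds $\beta,L,K,\kappa$ are treated as known.

### 4.1 Outcome only estimator

A first approach is to fit $\hat Q$ on the controls and average $Y-\hat Q(X)$ over the treated. Suppose the fitted representation overlaps and the $L^2$ error on the controls is $\varepsilon$. Theorem 2 then bounds the bias by a multiple of $\varepsilon^{2\beta/(2\beta+1)}$, or of $\varepsilon$ when $\kappa<\kappa^*$. Two difficulties remain. We do not know which representations overlap, and $\varepsilon$ deteriorates with the dimension $r$. The next estimator removes both.

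### 4.2 Pairwise balancing estimator

Let $\delta_n^2=C_0\log n/n$, where $C_0$ is a sufficiently large constant depending only on the architecture, $\beta$ and $L$. Let $\mathcal H=\bigcup_{\theta,\theta'}(\mathcal F_\theta-\mathcal F_{\theta'})$. Cover $\Theta$ by $n^{O(1)}$ closed cells $\Theta_j$, with points $\theta_j\in\Theta_j$, such that
$$
\|f\circ\phi_\theta-f\circ\phi_{\theta_j}\|_\infty\le 1/n\qquad\text{for all }\theta\in\Theta_j,\ f\in\mathcal C^\beta(L). \tag{4.1}
$$
The procedure has three steps.

**Overlap screen.** Say that $\theta$ *passes* if some measurable $h:\mathbb S\to[0,1]$ satisfies
$$
\Pi_\theta h\ge\gamma,\qquad \int hH^2\,d\sigma\le K\big(2\,\mathbb P_n[(1-A)H^2]+\delta_n^2\big)\quad\text{for all }H\in\mathcal H. \tag{4.2}
$$
This asks whether the observed controls are compatible with a population that overlaps for $\theta$. Let $\hat J$ index the cells that contain a passing parameter.

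**Balancing weights.** For $j,l\in\hat J$, let $w^{jl}\in\mathbb R^n$ minimize
$$
\sup_{H\in\mathcal F_{\theta_j}-\mathcal F_{\theta_l}}\big|\mathbb P_n[(A-w)H]\big|+\delta_n\|w\|_n \tag{4.3}
$$
over weights that vanish on treated units. Call the minimum $\Delta_{jl}$. These first two steps do not use the outcomes.

**CDE estimation.** With $n_1=\sum_iA_i$, set
$$
\hat\mu=\min_{j\in\hat J}\max_{l\in\hat J}\mathbb P_n[w^{jl}Y],\qquad
\hat\tau=\frac n{n_1}\big(\mathbb P_n[AY]-\hat\mu\big),\qquad
\hat\Delta=\max_{j,l\in\hat J}\Delta_{jl}+\frac1n .
$$
The confidence interval is
$$
\mathrm{CI}=\hat\tau\pm\Big(\frac{n\hat\Delta}{n_1}+\sqrt{\frac{8\log(2/\alpha)}{n_1}}\Big).
$$
We truncate $\hat\tau$ and $\mathrm{CI}$ to $[-2,2]$. If $\hat J$ is empty or $n_1=0$, we return $0$ and $[-2,2]$.

**Validity.** Let $\mathcal P$ be the set of causal models that satisfy Assumptions 1–3, with encoder in the architecture and $f\in\mathcal C^\beta(L)$.

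**Theorem 3.** *Let $\beta>r/2$, $n\ge2$ and $\alpha\in(0,1)$. Under every model in $\mathcal P$, the interval contains $\tau$ with probability at least $1-\alpha-2/n$. Moreover, for a constant $C$ not depending on $n$,*
$$
\sup_{\mathcal P}\ \mathbb E\big[\,|\hat\tau-\tau|+\operatorname{length}(\mathrm{CI})\,\big]\le C
\begin{cases}
(\log n/n)^{1/2}, & \kappa<\kappa^*,\\[2pt]
(\log n/n)^{\beta/(2\beta+1)}, & \kappa\ge\kappa^*.
\end{cases}
$$

The proof is in Appendix A. The estimator never has to select the true representation. The row and the column of the matrix $(\mathbb P_n[w^{jl}Y])$ that belong to the truth are accurate, and the min–max value is trapped between them. The procedure also does not use the constant in Theorem 2.

*Remark.* The proof uses Assumption 3 only through two consequences. One is $p\le K$. The other is the existence of $h:\mathbb S\to[0,1]$ with $\Pi_\theta h\ge\gamma$ and $h(x)\le Kp(x)\mathrm P(A=0\mid X=x)$. Theorem 3 holds under these conditions alone, with the fast rate when $\gamma>1/2$. In particular, the treated and control supports may be a positive distance apart.

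## 5 Optimality

Both rates are sharp up to the logarithm, and so is the threshold.

**Theorem 4.** *Assume that the architecture contains the rotations and that $\pi<\min(\kappa,\kappa^*)$. There is $c>0$ such that, for all large $n$,*
$$
\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E|\tilde\tau-\tau|\ge c
\begin{cases}
n^{-1/2}, & \kappa\le\kappa^*,\\[2pt]
n^{-\beta/(2\beta+1)}, & \kappa>\kappa^*.
\end{cases}
$$
*For $\alpha<1/2$, bounds of the same order hold for the worst-case expected length of any interval with coverage $1-\alpha$ over $\mathcal P$. They hold even if the law of $(X,A)$ is known, $A$ is a function of $X$, and the encoder is one of two known rotations.*

The hard case is close to a checkerboard. Two features of the text agree on controls and disagree on treated documents. The outcome steps up with one of them, and we must decide which. Only controls near the step are informative, as in a one-dimensional regression discontinuity design. This arrangement becomes possible once treated documents can fill half of a fibre. Theorem 2(b) shows that no analytic architecture can produce it sooner.

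The assumptions of Theorem 1 are also needed.

**Proposition 5.** *Let $\pi<\min(\kappa,\kappa^*)$.*

1. *If $C^\infty$ diffeomorphisms are allowed as encoders, then $\tau$ is not identified, even with a linear link.*
2. *If $\kappa>\kappa^*$ and discontinuous links are allowed, then $\tau$ is not identified, even with linear encoders.*

The proofs are in Appendix C.

## 6 Discussion

We asked what follows from overlap for a representation that the analyst does not know. For general smooth encoders, the effect is not identified. For analytic encoders it is, and the cost of not knowing the representation depends on the value of the overlap constant. Below $\kappa^*$ the cost is at most logarithmic. Above $\kappa^*$ it is polynomial, so an interval of root-$n$ length cannot be uniformly valid, whatever model is used to fit the outcome.

The results have limitations. A density on embedding space is an idealization of discrete text. The constants in Theorem 2 come from a finiteness argument, are not explicit, and may be very large for a large architecture. The estimator searches a grid of encoders, so it establishes the statistical limit without being a practical algorithm. We leave open the logarithmic gap, the boundary case $\kappa=\kappa^*$, and the rates for $\beta\le r/2$.

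Nothing in the argument is specific to language. It applies equally to attributes of images, or to decisions made by a deterministic algorithm.

## A Proof of Validity

**Lemma 6.** *For $C_0$ large enough, with probability at least $1-1/n$, every $H\in\mathcal H$ satisfies*
$$
\mathbb E[(1-A)H^2]\le2\,\mathbb P_n[(1-A)H^2]+\delta_n^2,\qquad |(\mathbb P_n-\mathbb E)[AH]|\le\delta_n .
$$

*Proof.* Since $|H|\le2L$, enlarging $C_0$ handles any bounded range of $n$. So let $n$ be large, and fix $r/2<s<\beta$.

Multiply $f\in\mathcal C^\beta(L)$ by a smooth cutoff that equals one on the unit ball and is supported in $(-2,2)^r$. The product has bounded periodic Sobolev norm of order $s$. On the unit ball we therefore have
$$
f=\sum_\nu b_\nu(1+|\nu|)^{-s}e_\nu,\qquad \sum_\nu b_\nu^2\le C,
$$
where $e_\nu$ is the real trigonometric basis. Since $2s>r$, the sum $\sum_\nu(1+|\nu|)^{-2s}$ is finite, and keeping $n^{O(1)}$ terms gives uniform error at most $1/n$. By (4.1), every $H\in\mathcal H$ is then within $4/n$ of some $b^\top\Upsilon(x)$ with $|b|\le C$. Here $\Upsilon$ is one of $n^{O(1)}$ fixed feature maps, each of dimension $M=n^{O(1)}$ and scaled so that $|\Upsilon|\le1$.

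We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $M\times M$ matrices have norm at most $R$ and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-Me^{-1/(8R)}$.

Let $\lambda=C_1\log n/n\le1$ and $\Sigma=\mathbb E[(1-A)\Upsilon\Upsilon^\top]+\lambda I$. Apply the bound to
$$
n^{-1}\Sigma^{-1/2}\big((1-A_i)\Upsilon(X_i)\Upsilon(X_i)^\top+\lambda I\big)\Sigma^{-1/2},
$$
with $R=2/(n\lambda)$. For large $C_1$, a union bound gives, with probability at least $1-1/(2n)$,
$$
\mathbb E[(1-A)(b^\top\Upsilon)^2]\le2\,\mathbb P_n[(1-A)(b^\top\Upsilon)^2]+\lambda|b|^2\quad\text{for all }b,\Upsilon .
$$
This gives the first claim.

Next, $|(\mathbb P_n-\mathbb E)[A\Upsilon]|$ has mean at most $n^{-1/2}$. By the bounded differences inequality, it exceeds its mean by $u$ with probability at most $e^{-nu^2/2}$. Another union bound gives the second claim. ∎

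*Proof of Theorem 3.* Assumption 3 implies $1/K\le p\le K$. We may assume $\delta_n\ge2/n$. Work on the event of Lemma 6.

**Coverage.** By (3.1) and Lemma 6, the true parameter passes, with $h(x)=\mathrm P(A=0\mid X=x)$. Let $j^*\in\hat J$ be its cell. By (4.1), some $\tilde Q\in\mathcal F_{\theta_{j^*}}$ is within $1/n$ of $Q$.

The weights depend only on $(X_i,A_i)_{i\le n}$ and vanish on the treated. Conditionally on these variables, Hoeffding's inequality shows that
$$
|\mathbb P_n[w^{jl}(Y-Q)]|\le\tfrac12\delta_n\|w^{jl}\|_n
$$
fails with probability at most $2e^{-n\delta_n^2/8}$. For large $C_0$, it holds for all pairs with probability at least $1-1/n$.

Suppose $j^*\in\{j,l\}$ and write $w=w^{jl}$. Each $\mathcal F_\theta$ is symmetric and contains zero, so $\tilde Q\in\mathcal F_{\theta_j}-\mathcal F_{\theta_l}$. Hence
$$
|\mathbb P_n[wY]-\mathbb P_n[AQ]|\le|\mathbb P_n[(w-A)\tilde Q]|+\frac{\|w\|_n+1}{n}+\frac{\delta_n\|w\|_n}2\le\hat\Delta .
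$$
Also,
$$
\min_j\mathbb P_n[w^{jj^*}Y]\le\hat\mu\le\max_l\mathbb P_n[w^{j^*l}Y].
$$
Thus $|\hat\mu-\mathbb P_n[AQ]|\le\hat\Delta$. With probability at least $1-2/n$, we conclude that whenever $n_1\ge1$,
$$
|\hat\tau-\tau|\le\frac{n\hat\Delta}{n_1}+\Big|\frac1{n_1}\sum_{i:A_i=1}(Y_i-Q(X_i))-\tau\Big|. \tag{A.1}
$$
Given the treatments, the summands are independent, lie in $[-2,2]$, and have mean $\tau$. Hoeffding's inequality gives the stated coverage.

**Rate.** The values of $\mathcal F_{\theta_j}-\mathcal F_{\theta_l}$ on the sample form a compact, convex, symmetric set. By the minimax theorem we can exchange the minimum and the supremum in (4.3). The infimum over $w$ of $\delta_n\|w\|_n-\mathbb P_n[wH]$ is $0$ if $\|(1-A)H\|_n\le\delta_n$, and $-\infty$ otherwise. Therefore
$$
\Delta_{jl}=\max\big\{\mathbb P_n[AH]:H\in\mathcal F_{\theta_j}-\mathcal F_{\theta_l},\ \|(1-A)H\|_n\le\delta_n\big\}.
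$$

Take such an $H$. Let $\theta\in\Theta_j$ and $\theta'\in\Theta_l$ pass, with functions $h_1$ and $h_2$. By (4.1), some $\tilde H\in\mathcal F_\theta-\mathcal F_{\theta'}$ is within $\delta_n$ of $H$. The function $h=\max(h_1,h_2)$ satisfies the hypothesis of Theorem 2, and (4.2) gives
$$
\int h\tilde H^2\,d\sigma\le18K\delta_n^2 .
$$
Theorem 2(a) yields $\|\tilde H\|_1\le C\delta_n^{2\beta/(2\beta+1)}$. If $\kappa<\kappa^*$, Theorem 2(b) and Cauchy–Schwarz yield $\|\tilde H\|_1\le C\delta_n$. By Lemma 6,
$$
\mathbb P_n[AH]\le K\|\tilde H\|_1+2\delta_n .
$$
So $\hat\Delta$ has the claimed order.

Finally, $n_1\ge n\pi/2$ except with exponentially small probability, and on that event the last term of (A.1) has mean $O(n^{-1/2})$. Because of truncation, the exceptional events contribute $O(1/n)$. ∎

## B Proof of Causal Identification

Throughout, constants are uniform over $\theta,\theta'\in\Theta$ and $x\in\mathbb S$.

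### B.1 Edits and analytic families

Let $G=SO(d-r)$ act on the last $d-r$ coordinates, and give it Haar probability measure. For $g\in G$ put $g_\theta=\Phi_\theta^{-1}\circ g\circ\Phi_\theta$. This action is jointly analytic, and its orbits are the fibres of $\phi_\theta$. It preserves the image of $\sigma$ under $\Phi_\theta^{-1}$. Let $J_\theta$ be the smooth positive density of $\sigma$ with respect to that image. Then
$$
\Pi_\theta v(x)=\int_Gv(g_\theta x)\,\bar J_\theta(x,g)\,dg,\qquad 
\bar J_\theta(x,g)=\frac{J_\theta(g_\theta x)}{\int_GJ_\theta(g'_\theta x)\,dg'} . \tag{B.1}
$$
We use this version of $\Pi_\theta$. By setting $h=1$ on a null set of fibres, we may assume that $\Pi_\theta h\ge\gamma$ and $\Pi_{\theta'}h\ge\gamma$ everywhere.

For $t=(g^1,\dots,g^{2k})\in G^{2k}$, define the *word* of length $k$
$$
T_t=g^{2k}_{\theta'}\circ g^{2k-1}_\theta\circ\cdots\circ g^2_{\theta'}\circ g^1_\theta .
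$$
After inserting identity elements, compositions and inverses of words are words. Words of bounded length have Jacobians bounded above and below, so composition with them is uniformly bounded on each $L^q$.

Write $y=(\theta,\theta',x)\in\mathcal Y=\Theta^2\times\mathbb S$, and let $\mathcal O$ be the ring of germs of analytic functions along $\mathcal Y$. We use two classical facts.

* **Frisch's theorem** (Frisch, 1967). The ring of germs of real-analytic functions along a compact semianalytic subset of Euclidean space is Noetherian. The ring $\mathcal O$ is a quotient of such a ring, since functions on $\mathbb S$ extend through $x\mapsto x/|x|$. So every submodule of $\mathcal O^m$ is finitely generated.
* **Krull's intersection theorem.** Let $\mathcal O_0$ be the Noetherian local ring of analytic germs at a point, with maximal ideal $\mathfrak m$. Every submodule $\mathcal N\subset\mathcal O_0^m$ equals $\bigcap_\nu(\mathcal N+\mathfrak m^\nu\mathcal O_0^m)$.

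**Lemma 7.** *Let $a:\mathcal Y\times G^{2k}\to\mathbb R^m$ be analytic.*

*(i) Suppose that $a(\cdot,t)$ lies in the module generated by $a_1,\dots,a_N\in\mathcal O^m$ for every $t$. Then $a(y,t)=\sum_ib_i(y,t)a_i(y)$ with smooth $b_i$. Near any point, the $b_i$ can be chosen analytic.*

*(ii) Let $m=1$ and $\bar a(y)=\max_t|a(y,t)|$. Then $\|a(y,\cdot)\|_{C^1}\le C\bar a(y)$. The Haar measure of $\{t:|a(y,t)|<\eta\,\bar a(y)\}$ tends to zero as $\eta\to0$, uniformly in $y$.*

*Proof.* (i) Take local coordinates centred at a point $(y_0,t_0)$, and fix $\nu$. The Taylor polynomials of degree less than $\nu$ at $y_0$ of elements of the module form a finite-dimensional vector space. The Taylor polynomial of $a(\cdot,t)$ lies in this space for all $t$, and hence so do its derivatives in $t$. So for each multi-index $\alpha$, some $m_\alpha$ in the module agrees with $\partial_t^\alpha a(\cdot,t_0)$ to that degree. Then
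$$
a-\sum_{|\alpha|<\nu}m_\alpha(y)\,t^\alpha/\alpha!\ \in\ \mathfrak m^\nu\mathcal O_0^m .
$$
Since $\nu$ is arbitrary, Krull's theorem gives the local expansion. A partition of unity gives the global one.

(ii) Choose finitely many generators $a_i=a(\cdot,t_i)$ of the ideal generated by all $a(\cdot,t)$. Since $|a_i|\le\bar a$, part (i) gives the $C^1$ bound.

Suppose the second claim fails. Then there are $y_\nu\to y_0$ and $\eta_\nu\to0$ for which the set has measure at least $c>0$. Pass to a subsequence along which each $a_i(y_\nu)/\bar a(y_\nu)$ converges. Finitely many local expansions cover $\{y_0\}\times G^{2k}$. They show that $a(y_\nu,\cdot)/\bar a(y_\nu)$ converges uniformly to an analytic function. The limit has maximum modulus one and vanishes on a set of measure at least $c$. This is impossible because $G^{2k}$ is connected. ∎

Fix a basis $(\xi_l)$ of the Lie algebra of $G$. The *basic fields* are the vector fields that generate the flows $(e^{s\xi_l})_\theta$ and $(e^{s\xi_l})_{\theta'}$. Consider all pullbacks $T_t^*V$ of basic fields by words, as elements of $\mathcal O^d$. Choose finitely many of them, $Z_1,\dots,Z_N$, that generate the same module. Enlarge this list so that it contains the basic fields and is unchanged when $\theta$ and $\theta'$ are exchanged.

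The flow $\varphi_i^s$ of $Z_i$ is a basic flow conjugated by a fixed word. So there are an integer $\ell$ and smooth curves $c_i:\mathbb R\to G^{2\ell}$, independent of $y$, with
$$
\varphi_i^s=T_{c_i(s)}. \tag{B.2}
$$
Each $T_t^*Z_i$ is again a pullback of a basic field. For each word length, Lemma 7(i) therefore gives smooth coefficients with
$$
T_t^*Z_i=\sum_lB_{il}(y,t)\,Z_l . \tag{B.3}
$$

For $0<\varepsilon\le1$, define
$$
\omega_q(\varepsilon,v)=\max_i\sup_{|s|\le\varepsilon}\|v\circ\varphi_i^s-v\|_q .
$$
Since $G$ is compact and connected, every $g\in G$ is a product of at most $C_\varepsilon$ elements $e^{s\xi_l}$ with $|s|\le\varepsilon$. Telescoping gives
$$
\|v\circ g_\theta-v\|_q+\|v\circ g_{\theta'}-v\|_q\le C_\varepsilon\,\omega_q(\varepsilon,v). \tag{B.4}
$$
The next lemma reduces both theorems to bounds on $\omega_q$.

**Lemma 8.** *Let $1\le q<\infty$, let $F,F'$ be bounded, and let $F'$ be a function of $\phi_{\theta'}$. Then*
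$$
\|F-F'\|_q^q\le C_{\varepsilon,q,\gamma}\Big(\omega_q(\varepsilon,F)^q+\int h|F-F'|^q\,d\sigma\Big).
$$

*Proof.* Put $\bar F=\Pi_{\theta'}F$. By (B.1) and (B.4), $\|F-\bar F\|_q\le C_\varepsilon\omega_q(\varepsilon,F)$. The difference $\bar F-F'$ is a function of $\phi_{\theta'}$, so $\gamma\|\bar F-F'\|_q^q\le\int h|\bar F-F'|^q\,d\sigma$. Two applications of the triangle inequality finish the proof. ∎

### B.2 Continuity of the editing chain

Start from $x_0=x$. Draw $x_i$ given $x_{i-1}$ from the kernel (B.1), using $\theta$ for odd $i$ and $\theta'$ for even $i$. Let $\mu_x$ be the law of $x_{2k}$. Then
$$
\int v\,d\mu_x=(\Pi_\theta\Pi_{\theta'})^kv(x)=\int_{G^{2k}}v(T_tx)\,J_k(y,t)\,dt
$$
for a smooth positive function $J_k$.

**Lemma 9.** *There is $k$, depending only on the architecture, such that $\mathrm{TV}(\mu_{\varphi_i^sx},\mu_x)\to0$ as $s\to0$, uniformly in $i$ and $y\in\mathcal Y$.*

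*Proof.* Let $\partial_l$ run over a basis of left-invariant vector fields on each factor of $G^{2k}$. Let $D_k(y,t)$ be the matrix with columns $\partial_l(T_tx)\in\mathbb R^d$. Let $S_{k,m}(y)$ be the largest absolute value of an $m\times m$ minor of $D_k(y,t)$, maximized over $t$, and zero if there are no such minors. Appending identity elements shows that $S_{k,m}$ is nondecreasing in $k$.

For each $m\le d$, the $m\times m$ minors of all the matrices $D_{k'}(\cdot,t)$, over all $k'$ and $t$, generate an ideal of $\mathcal O$. Finitely many of them suffice. Choose $k$ so that, for every $m$, these generators have $k'\le k$. Lemma 7(i) gives
$$
S_{k+\ell,m}(y)\le C\,S_{k,m}(y). \tag{B.5}
$$

Fix $y$ and $i$. For $|s|\le1$, use (B.2) to write
$$
U(s,t)=T_t(\varphi_i^sx)=T_{(c_i(s),t)}x .
$$
Let $m$ be the maximal rank of $D_{k+\ell}(y,\cdot)$. If $m=0$, then $U$ is constant and there is nothing to prove. Otherwise $S=S_{k,m}(y)>0$ by (B.5).

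The matrix with columns $\partial_sU$ and $\partial_lU$ is the product of $D_{k+\ell}(y,(c_i(s),t))$ and a matrix that depends smoothly on $s$ alone. So it has rank at most $m$. By the Cauchy–Binet formula, Lemma 7(ii) and (B.5), its $m\times m$ minors have $C^1$ norm at most $CS$ in $(s,t)$.

Choose a minor that uses only columns $\partial_lU$ and has maximum modulus $S$ at $s=0$. Divide it by $S$ and call the result $a(s,t)$. Bordering this minor with the column $\partial_sU$ and any row gives a vanishing determinant. Expanding along that row yields
$$
a\,\partial_sU=\sum_lb_l\,\partial_lU, \tag{B.6}
$$
where each nonzero $b_l$ is, up to sign, a minor divided by $S$. Thus $a$ and the $b_l$ have $C^1$ norm at most $C$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. For $\eta\in(0,1)$ put $\chi=\zeta(a/\eta)$, and write $J(s,t)=J_k((\theta,\theta',\varphi_i^sx),t)$. Let $v$ be smooth with $|v|\le1$. The fields $\partial_l$ preserve Haar measure, so (B.6) and integration by parts give
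$$
\frac d{ds}\int v(U)\,\chi J\,dt=\int v(U)\Big[\partial_s(\chi J)-\sum_l\partial_l\Big(\frac{\chi Jb_l}{a}\Big)\Big]dt .
$$
The right side is at most $C\eta^{-2}$ in absolute value.

If $|s|\le\eta/C$, then $\chi(s,t)=1$ unless $|a(0,t)|<4\eta$. Smooth test functions determine total variation, so
$$
\mathrm{TV}(\mu_{\varphi_i^sx},\mu_x)\le C\eta^{-2}|s|+C\,\mathrm{Haar}\{t:|a(0,t)|<4\eta\}.
$$
Now $a(0,\cdot)$ is one of finitely many minors of $D_k(y,\cdot)$, divided by its maximum modulus. Take $\eta=|s|^{1/3}$ and apply Lemma 7(ii). ∎

### B.3 Proof of Theorem 2(a)

**Step 1: few values are possible along a flow line.** This step uses no smoothness of $F$ or $F'$. Put $H=F-F'$ and run the chain with $k$ from Lemma 9. An odd step preserves $F$, and an even step preserves $F'$. Hence
$$
|F(x_{2k})-F(x)|\le\sum_{i=1}^{2k}|H(x_i)| .
$$
Define
$$
e(x)=2\gamma^{-2k}\sum_{i=1}^{2k}\mathbb E_x\big[h(x_i)|H(x_i)|\big].
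$$
Conditional expectations contract $L^2$, so
$$
\|e\|_2^2\le C\int hH^2\,d\sigma . \tag{B.7}
$$

Let $\Gamma=\prod_{i=1}^{2k}h(x_i)$. Conditioning one step at a time gives $\mathbb E_x\Gamma\ge\gamma^{2k}$. Also,
$$
\mathbb E_x\big[\Gamma\,|F(x_{2k})-F(x)|\big]\le\gamma^{2k}e(x)/2 .
$$
By Markov's inequality, paths with $|F(x_{2k})-F(x)|>e(x)$ contribute at most $\gamma^{2k}/2$ to $\mathbb E_x\Gamma$. Since $\Gamma\le1$, the interval $I(x)=[F(x)-e(x),F(x)+e(x)]$ satisfies
$$
\mu_x\{F\in I(x)\}\ge\gamma^{2k}/2\qquad\text{for every }x .
$$

By Lemma 9, fix $\varepsilon$ so that the total variation distance is at most $\gamma^{2k}/4$ for $|s|\le\varepsilon$. Then $\mu_x\{F\in I(\varphi_i^sx)\}\ge\gamma^{2k}/4$ for all such $s$. With $M=\lfloor4\gamma^{-2k}\rfloor$, it follows that
$$
\text{at most $M$ of the intervals }I(\varphi_i^sx),\ |s|\le\varepsilon,\text{ can be pairwise disjoint.} \tag{B.8}
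$$

**Step 2: a smooth function must pass through other values.** Fix $x$ and $i$, and let $u(s)=F(\varphi_i^sx)$ on $[-\varepsilon,\varepsilon]$. Its Hölder norm of order $\beta$ is at most $C$. Let $\Delta\le2L$ be its oscillation, and suppose $\Delta>0$.

Take $M+1$ equally spaced levels from $\min u$ to $\max u$, and put $b=\Delta/(5M)$. Suppose that for each level $z$ there were an $s$ with $|u(s)-z|\le b$ and $e(\varphi_i^sx)\le b$. The corresponding intervals would lie in the disjoint sets $[z-2b,z+2b]$, contradicting (B.8). So for some level $z$,
$$
|u(s)-z|\le b\quad\text{implies}\quad e(\varphi_i^sx)>b .
$$

The function $u$ attains $z$, and stays within $b$ of it on an interval of length at least $c\Delta^{1/\beta}$. For $\beta\le1$, this follows from the Hölder condition. For $\beta>1$, Taylor's theorem and equivalence of norms on polynomials give
$$
\|u'\|_\infty\le C(\Delta/\lambda+\lambda^{\beta-1})\qquad\text{for }0<\lambda\le\varepsilon .
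$$
Taking $\lambda$ to be a small multiple of $\Delta^{1/\beta}$ gives $\|u'\|_\infty\le C\Delta^{1-1/\beta}$, which proves the claim. Therefore
$$
\Delta^{2+1/\beta}\le C\int_{-\varepsilon}^{\varepsilon}e(\varphi_i^sx)^2\,ds .
$$

Put $q=2+1/\beta$ and integrate over $x$. By (B.7), $\omega_q(\varepsilon,F)^q\le C\int hH^2\,d\sigma$. Since $|H|^q\le(2L)^{1/\beta}H^2$, Lemma 8 completes the proof. ∎

### B.4 Proof of Theorem 2(b)

We first show that a single round of editing already improves regularity.

**Lemma 10.** *There are $\rho_0>0$ and a function $\iota(\varepsilon)$, tending to zero with $\varepsilon$ and depending only on the architecture, such that for all $v\in L^2$ and $0<\varepsilon\le\rho\le\rho_0$,*
$$
\omega_2(\varepsilon,\Pi_\theta\Pi_{\theta'}v)\le C\big(\varepsilon/\rho+\iota(\varepsilon)\big)\,\omega_2(\rho,v).
$$

*Proof.* By density we may take $v$ smooth. Write $\Pi=\Pi_\theta\Pi_{\theta'}$ and $\|Zv\|=\sum_i\|Z_iv\|_2$. Integrating along the flows gives $\omega_2(\varepsilon,v)\le C\varepsilon\|Zv\|$.

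**Step 1: $\omega_2(\varepsilon,\Pi v)\le\iota(\varepsilon)\|v\|_2$.** Let $Dv=v\circ\varphi_i^s-v$. The operator $D\Pi^k$ is uniformly bounded on $L^1$. By Lemma 9, its norm on $L^\infty$ tends to zero uniformly as $s\to0$. By interpolation, so does its norm on $L^2$.

The operator $\Lambda=\Pi\Pi^*=\Pi_\theta\Pi_{\theta'}\Pi_\theta$ is positive semidefinite, and $\Lambda^k=\Pi^k\Pi_\theta$. For every $\lambda>0$ we have $\Lambda\preceq\lambda I+\lambda^{1-k}\Lambda^k$. Thus
$$
\|D\Pi\|^2=\|D\Lambda D^*\|\le C\lambda+C\lambda^{1-k}\|D\Pi^k\| .
$$
Let $s\to0$ and then $\lambda\to0$.

**Step 2: $\|Z\Pi v\|\le C\|Zv\|$.** Differentiate (B.1). Since $\int\bar J_\theta\,dg=1$,
$$
Z_i\Pi_\theta v=\int Z_i(v\circ g_\theta)\,\bar J_\theta\,dg+\int(v\circ g_\theta-v)\,Z_i\bar J_\theta\,dg .
$$
We have $Z_i(v\circ g_\theta)=[((g_\theta^{-1})^*Z_i)v]\circ g_\theta$. So the first term has norm at most $C\|Zv\|$ by (B.3). The second has norm at most $C\|Zv\|$ by (B.4). The same argument applies to $\Pi_{\theta'}$.

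**Step 3: smoothing at scale $\rho$.** For $a\in[-1,1]^N$, put $\Psi_a=\varphi_N^{a_N}\circ\cdots\circ\varphi_1^{a_1}$. Let $\Psi_{a,i}$ be the composition of the first $i-1$ of these flows. The chain rule and (B.3) give
$$
\partial_{a_i}(v\circ\Psi_a)=(\Psi_{a,i}^*Z_i)(v\circ\Psi_a)=\sum_lB_{il}(y,a)\,Z_l(v\circ\Psi_a)
$$
for a smooth matrix $B$. At $a=0$ we have $Z_i=\sum_lB_{il}(y,0)Z_l$, so we may replace $B$ by $B(y,a)-B(y,0)+I$. Then $B$ has a smooth, bounded inverse on some cube $[-\rho_0,\rho_0]^N$.

Let $\psi$ be a smooth probability density supported in $[-1,1]^N$. Put $\psi_\rho(a)=\rho^{-N}\psi(a/\rho)$ and $v_\rho=\int(v\circ\Psi_a)\,\psi_\rho(a)\,da$. Invert $B$ and integrate by parts in $a$:
$$
Z_iv_\rho=-\sum_l\int(v\circ\Psi_a-v)\ \partial_{a_l}\big((B^{-1})_{il}\,\psi_\rho\big)\,da .
$$
Telescoping gives $\|v\circ\Psi_a-v\|_2\le C\omega_2(\rho,v)$ on the support of $\psi_\rho$. Hence
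$$
\|v-v_\rho\|_2+\rho\,\|Zv_\rho\|\le C\,\omega_2(\rho,v).
$$
To finish, apply Step 1 to $v-v_\rho$ and Step 2 to $v_\rho$. ∎

We now prove Theorem 2(b). Since $|F-F'|=\int|1\{F>z\}-1\{F'>z\}|\,dz$, it suffices to treat indicators. Let $u$ be an indicator function of $\phi_\theta$, and $v$ an indicator function of $\phi_{\theta'}$. Put
$$
\eta=\gamma-\tfrac12>0,\qquad \mathcal E=\int h|u-v|\,d\sigma,\qquad e=\Pi_\theta(h|u-v|).
$$
Since $0\le e\le1$, we have $\|e\|_2^2\le\mathcal E$.

On each fibre of $\phi_\theta$, the function $u$ is constantly $0$ or $1$. So
$$
|u-\Pi_\theta v|=\Pi_\theta|u-v|\le\Pi_\theta(1-h)+e\le\tfrac12-\eta+e .
$$
That is, up to the error $e$, the value of $u$ is a strict majority vote of $v$. For all $x,x'$ it follows that
$$
2\eta\,|u(x)-u(x')|\le|\Pi_\theta v(x)-\Pi_\theta v(x')|+e(x)+e(x').
$$
Take $x'=\varphi_i^sx$, use $v=\Pi_{\theta'}v$, and apply Lemma 10 with $\rho=\lambda\varepsilon\le\rho_0$ for a positive integer $\lambda$:
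$$
2\eta\,\omega_2(\varepsilon,u)\le C\big(\lambda^{-1}+\iota(\varepsilon)\big)\,\omega_2(\lambda\varepsilon,v)+C\sqrt{\mathcal E}.
$$
Because $v$ is an indicator,
$$
\omega_2(\lambda\varepsilon,v)^2=\omega_1(\lambda\varepsilon,v)\le C\lambda\,\omega_1(\varepsilon,v)=C\lambda\,\omega_2(\varepsilon,v)^2 .
$$
Here $C$ only bounds the Jacobians of $\varphi_i^s$ for $|s|\le1$, so it does not depend on $\lambda$. The coefficient of $\omega_2(\varepsilon,v)$ is therefore at most $C(\lambda^{-1/2}+\lambda^{1/2}\iota(\varepsilon))$.

Choose $\lambda$ large and then $\varepsilon$ small, so that this coefficient is at most $\eta$. Then
$$
2\eta\,\omega_2(\varepsilon,u)\le\eta\,\omega_2(\varepsilon,v)+C\sqrt{\mathcal E}.
$$
The list of fields is symmetric in $\theta$ and $\theta'$, so the same inequality holds with $u$ and $v$ exchanged. Adding the two gives
$$
\omega_1(\varepsilon,u)=\omega_2(\varepsilon,u)^2\le C\mathcal E .
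$$
Lemma 8 with $q=1$ now gives $\|u-v\|_1\le C\mathcal E$. ∎

### B.5 Proof of Theorem 1

Any two encoders form an architecture: take two disjoint boxes, with a constant family on each. Let $Q$ and $Q'$ be the two outcome functions. They are bounded by one almost everywhere, so we may take them to be bounded.

The function $h(x)=\mathrm P(A=0\mid X=x)$ is the same in both models, and (3.1) holds for both encoders. Moreover, $hQ=\mathbb E[(1-A)Y\mid X]=hQ'$ almost everywhere. If $\kappa<\kappa^*$, Theorem 2(b) gives $Q=Q'$.

Otherwise, say that $Q$ is continuous. Apply Step 1 of Section B.3 with $F=Q$ and $F'=Q'$. By (B.7), $e=0$ almost everywhere. By Fubini's theorem, for almost every $x$ we have $e(\varphi_i^sx)=0$ for almost every $s\in[-\varepsilon,\varepsilon]$. By (B.8), the continuous function $s\mapsto Q(\varphi_i^sx)$ then takes at most $M$ values on a dense set, so it is constant. Thus $\omega_1(\varepsilon,Q)=0$, and Lemma 8 gives $Q=Q'$ almost everywhere. ∎

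## C Proof of Optimality

We use two designs. Write $\phi(x)=(x_1,\dots,x_r)$ and $z=(x_{r+1},\dots,x_d)$. Under $\sigma$, the direction $z/|z|$ is uniform and independent of $\phi$.

**Design I.** Let $X\sim\sigma$ and $A=1\{x_d>b|z|\}$. Choose $b\in(-1,1)$ so that $\mathrm P(A=1\mid\phi)=\pi$. Assumptions 2 and 3 hold.

**Design II, for $\kappa>\kappa^*$.** Let $\phi'(x)=(x_d,x_2,\dots,x_r)$, which is the representation of a rotation. For $b\in(0,1)$, put
$$
u=1\{x_1>0\},\qquad v=1\{0<x_d<b\},\qquad A=1\{u\ne v\},\qquad p\propto K(1-A)+A .
$$
Let $m$ be the fraction of a fibre, under $\sigma$, on which $A=1$.

On almost every $\phi'$-fibre, $v$ is constant and $x_1$ is symmetric, so $m=1/2$. On almost every $\phi$-fibre, $u$ is constant and the fraction with $v=1$ lies in $[1/2-\epsilon_b,1/2]$, where $\epsilon_b=\sigma(x_d\ge b|z|)$. Since $d-r\ge2$, we have $\epsilon_b\to0$ as $b\to1$.

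For either representation, the propensity score is $m/(m+K(1-m))$. This tends uniformly to $\kappa^*$ as $b\to1$. Fix $b$ so that it lies in $[\pi,\kappa]$. Then Assumptions 2 and 3 hold for both representations. Since $p$ is constant on the treated set and $u=v$ elsewhere,
$$
c_1:=\mathbb E[u-v\mid A=1]=\frac{\sigma(x_d\ge b)}{\sigma(u\ne v)}>0 . \tag{C.1}
$$

*Proof of Theorem 4.* We use the two-point method. Suppose two models have effects that differ by $\Delta$, and sample laws within total variation distance $\epsilon$. Then every estimator has expected error at least $\Delta(1-\epsilon)/2$ under one of them. Any interval with coverage $1-\alpha$ contains both effects with probability at least $1-2\alpha-\epsilon$. By Pinsker's inequality, it suffices to make the Kullback–Leibler divergence of the samples a small constant.

For the rate $n^{-1/2}$, use Design I with $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ be independent of $X$, with mean $0$ in one model and $c/\sqrt n$ in the other. The divergence is $O(c^2)$.

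For $\kappa>\kappa^*$, use Design II with $Y(1)=0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,-1]$ and one on $[1,\infty)$. Put $\eta=n^{-1/(2\beta+1)}$ and
$$
Q(x)=c\,\eta^\beta\chi\Big(\frac{x_1}\eta\Big),\qquad 
Q'(x)=c\,\eta^\beta\Big[\chi\Big(\frac{x_d}\eta\Big)-\chi\Big(\frac{x_d-b}\eta\Big)\Big].
$$
These are functions of $\phi$ and $\phi'$ respectively. For small $c$, their links lie in $\mathcal C^\beta(L)$ and are bounded by $1/2$. Let $Y(0)\in\{-1,1\}$ have conditional mean $Q$ in one model and $Q'$ in the other.

Outside three slabs of total probability $O(\eta)$, we have $Q-Q'=c\eta^\beta(u-v)$, which vanishes on the controls. The divergence of the samples is therefore at most
$$
Cn\,\mathbb E[(1-A)(Q-Q')^2]\le Cc^2n\eta^{2\beta+1}=Cc^2 .
$$
By (C.1), the effects differ by at least $c\eta^\beta(c_1-O(\eta))$. This is of order $n^{-\beta/(2\beta+1)}$. ∎

*Proof of Proposition 5.* For the first claim, use Design I. Let $\zeta\ge0$ be a nonzero smooth function with compact support inside the open treated set. Let $\Phi'$ be the time-$\epsilon$ flow of $\zeta\,\nabla_{\mathbb S}x_1$, and let $\phi'$ be its first $r$ coordinates.

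The map $\Phi'$ fixes every control and maps the treated set onto itself. The density of $\Phi'(X)$ is $1+O(\epsilon)$. Hence $\mathrm P(A=1\mid\phi')=\pi+O(\epsilon)\le\kappa$ for small $\epsilon>0$.

Take $Y(1)=0$. Let $Y(0)$ be the first coordinate of $\phi(X)$ in one model and of $\phi'(X)$ in the other. The observed laws coincide. The second $Y(0)$ is at least the first everywhere, and is strictly larger on an open set of treated documents. So the effects differ.

For the second claim, use Design II with $Y(1)=0$. Let $Y(0)=u$ in one model and $Y(0)=v$ in the other. The observed laws coincide, and the effects differ by $c_1$. ∎
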